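# How Much Adversarial Robustness Does a Flat Minimum Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima are widely expected to resist adversarial perturbations. Walter et al. (2025) turned this expectation into a certified radius that saturates as the sharpness $\kappa$ tends to zero. Opazo (2026) showed that their certificate omits a first-order term, and gave a valid replacement in which flatness no longer appears. We determine what flatness does guarantee. We first show that, at a minimum of the cross-entropy, the last-layer Hessian trace controls the omitted term on average, although it does not depend on the labels. This yields a certificate whose radius grows like $\log(1/\kappa)$. Exact global minima attain our bound, including its leading constant, and up to an absolute constant the bound is also optimal in the number of classes. A guarantee for every training sample holds below a sharpness threshold, which we locate within a factor of three for two classes. For bias-free ReLU networks with weight decay, flatness also bounds the Lipschitz constant, and the guarantee extends to unseen data.

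## 1 Introduction

A small change to an input can overturn the prediction of an accurate neural network (Szegedy et al., 2014). Since a change of the features can be imitated by a change of the last-layer weights, one may hope that a loss that is flat in the weights is also stable in the input. Walter et al. (2025, Propositions 8 and 9) made this quantitative. They consider a model at a minimum with $k$ classes, relative sharpness $\kappa_{Tr}$, and an $L$-Lipschitz map to $d$-dimensional features of norm at least $r$. For perturbations of size $\delta$, they bound the loss increase by
$$
\frac{\delta^2L^2}{2r^2}\,\kappa_{Tr}+\frac{\delta^3}{24r^3}\,kdL^6. \tag{1}
$$

Opazo (2026) showed that (1) is false at a minimum of the empirical loss, where the gradients of the samples cancel without vanishing. His repair retains the gradient of each sample and replaces the curvature by its worst-case value. It is sound, but leaves open what follows from a minimum being flat.

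The obstacle is that a confidently wrong prediction has almost no curvature and a large gradient. Our starting point is that a flat minimum cannot afford many such predictions. For two classes with signed margins $m_i$, stationarity under rescaling of the weights reads
$$
\sum_{m_i<0}\frac{|m_i|}{1+e^{-|m_i|}}=\sum_{m_i>0}\frac{m_i}{1+e^{m_i}} .
$$
Each confident error contributes heavily on the left. Each term on the right is comparable to $m_i$ times the curvature of that sample. Low curvature therefore limits the number of confident errors. Making this trade-off precise, we find that the error rate can exceed the normalized sharpness $\tau$ by a factor of about $\log(1/\tau)/\log\log(1/\tau)$, and by no more.

Our contributions are as follows.

(i) We prove a robustness certificate in terms of flatness at a minimum. It keeps the quadratic term of (1), does not depend on the feature dimension, and has a radius that does not saturate (Theorem 6).

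(ii) We construct exact minima that attain this certificate (Theorem 7).

(iii) For bias-free ReLU networks with weight decay, we remove the Lipschitz assumption and bound the robust error on the data distribution (Proposition 8).

## 2 Related Work

**Flatness and Robustness.** Wu et al. (2020) and Stutz et al. (2021) link flat weight landscapes to robust generalization, and Ma and Ying (2021) relate flatness to input gradients through the first layer. Because raw curvature depends on the parameterization (Dinh et al., 2017), Petzka et al. (2021) introduced relative flatness. We take our setting, the loss-based notion of robustness and the formula for the Hessian trace from Walter et al. (2025).

The closest result is that of Opazo (2026). With $g$ the gradient of a sample's loss in feature space and $D$ the largest distance between two rows of the last layer, he bounds the loss increase by
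$$
\|g\|L\delta+\tfrac18(DL\delta)^2. \tag{2}
$$
This needs no stationarity, but never certifies more than $\sqrt{8\epsilon}/(DL)$ at loss tolerance $\epsilon$. We adopt his use of $D$.

**Certificates and Stationarity.** Lipschitz certificates convert the known margin of a sample into a radius (Hein and Andriushchenko, 2017; Tsuzuku et al., 2018). Our pointwise Lemma 5 combines this idea with the moment inequality of Bennett (1962), in the spirit of Bach (2010), and we do not regard it as new. Stationarity under rescaling is the condition behind temperature scaling (Guo et al., 2017). Chardon et al. (2024, Lemma 8) bound the error of the risk minimizer in misspecified binary logistic regression, under regularity assumptions on the inputs. Our Lemma 4 is a bound of this kind in terms of curvature, for arbitrary data and any number of classes. To our knowledge, it and the matching constructions are new.

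## 3 Preliminaries

We consider models $f(x)=\operatorname{softmax}(W\phi(x))$ with $k\ge2$ classes and the cross-entropy loss $\ell$. A dataset $S$ is a multiset of $n$ samples. We write $\mathbb E_S$ for the average over $S$ and $\ell_S(W)$ for the average loss. Throughout, $\phi$ is $L$-Lipschitz and $\|\phi(x)\|\ge r>0$ on $S$. The rows of $W$ have diameter $D=\max_{i,j}\|w_i-w_j\|>0$. For a sample $(x,y)$ we put $z=W\phi(x)$, $p=f(x)$ and $q=1-p_y$.

### 3.1 Robustness

**Definition 1 (Loss-change robustness).** Let
$$
I_\delta(x,y)=\sup_{\|\xi-x\|\le\delta}\ell(f(\xi),y)-\ell(f(x),y).
$$
The model is *$(\delta,\epsilon)$-robust* at $(x,y)$ if $I_\delta(x,y)\le\epsilon$. It is $(\delta,\epsilon)$-robust *over $S$* if this holds at every sample, and *on average* if $\mathbb E_SI_\delta\le\epsilon$.

The *robust error* $\operatorname{err}_\delta(S)$ is the fraction of samples with $f(\xi)_j\ge f(\xi)_y$ for some $j\ne y$ and some $\|\xi-x\|\le\delta$. We measure perturbations by
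$$
t=DL\delta,
$$
which bounds the change of any difference of two logits.

### 3.2 Flat Minima

The Hessian of one sample's loss with respect to $W$ is $(\operatorname{diag}(p)-pp^\top)\otimes\phi\phi^\top$. Hence the Hessian $H$ of $\ell_S$ satisfies
$$
\operatorname{Tr}H=2\,\mathbb E_S\big[v\|\phi\|^2\big],\qquad v=\sum_{i<j}p_ip_j=\tfrac12\big(1-\|p\|^2\big).
$$

**Definition 2 (Flatness).** Let $\kappa=\frac12D^2\operatorname{Tr}H$. For $\tau\in(0,\frac14]$, the model is *$\tau$-flat* if $\kappa\le\tau D^2r^2$, that is, if $\operatorname{Tr}H\le2\tau r^2$.

The proofs of Walter et al. use $\kappa_{Tr}=\|W\|_F^2\operatorname{Tr}H$. Since $D^2\le2\|W\|_F^2$, we have $\kappa\le\kappa_{Tr}$, so our guarantees also hold with their measure. Unlike $\kappa_{Tr}$, the quantity $\kappa$ is unchanged when a common vector is added to all rows.

**Definition 3 (Minimum).** The model is *at a minimum* if, for fixed $\phi$ and some $\lambda\ge0$, the matrix $W$ minimizes $\ell_S(W)+\frac\lambda2\|W\|_F^2$.

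## 4 What Does Flatness Know About the Labels?

The Hessian does not depend on the labels, so all information about them must come from optimality. We use a single consequence of Definition 3,
$$
\eta:=\langle\nabla\ell_S(W),W\rangle=-\lambda\|W\|_F^2\le0. \tag{3}
$$
Define $b$ and $\Lambda>4$ by
$$
b=\min\Big\{Dr,\ \log\frac k\tau\Big\}+2\log k,\qquad \Lambda\log\frac\Lambda4=b. \tag{4}
$$
Then $\Lambda\sim b/\log b$ as $b\to\infty$. This factor is mild. For $k=10$ and $\tau=10^{-4}$, it is below $13.4$.

**Lemma 4.** *A $\tau$-flat model at a minimum satisfies $\mathbb E_S\min\{1,2q\}\le\Lambda\tau$. In particular, it misclassifies at most a fraction $\Lambda\tau$ of $S$.*

The proof is in Appendix A.1, and the idea is as follows. Suppose a fraction $\mu$ of the samples has a true logit that trails the top logit by $a>0$. These samples contribute about $\mu e^{-a}$ to the sharpness, which forces $a\gtrsim\log(\mu/\tau)$. Condition (3) forces $\mu a\le b\tau$. Combining the two leads to (4).

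**Approximate minima.** For arbitrary $W$, Lemma 4 and Theorem 6 remain true with $b$ replaced by $b+\max\{\eta,0\}/\tau$. They hold unchanged on a validation set on which a finite positive temperature has been fitted, since $\eta=0$ there.

## 5 From Flat Minima to Optimal Certificates

We first bound the loss increase at one sample, then use Lemma 4 to pass to the dataset, and finally show that the result cannot be improved. All proofs are in the appendix.

**The loss increase at one sample.** The increase is the logarithm of a moment generating function, so no Taylor remainder is needed.

**Lemma 5.** *For any $W$ and any sample, the feature gradient $g=W^\top(p-e_y)$ has norm at most $qD$, and*
$$
I_\delta\le\log\big(1+q(e^t-1)\big)\le t,\qquad I_\delta\le\|g\|L\delta+\log\big(1+v(e^t-1-t)\big).
$$

**The certificate.** In the second bound, flatness controls $v$ directly and controls $\|g\|$ through Lemma 4. This gives our main result.

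**Theorem 6.** *Let $f$ be $\tau$-flat at a minimum, let $\delta,\epsilon>0$, and put $t=DL\delta$.*

*(i) The average loss increase satisfies*
$$
\mathbb E_SI_\delta\ \le\ \Phi(t):=\Lambda\tau t+\log\big(1+\tau(e^t-1-t)\big).
$$

*(ii) The fraction of samples at which $f$ is not $(\delta,\epsilon)$-robust is at most $\tau\big(\Lambda+\frac{e^t-1}{e^\epsilon-1}\big)$. Moreover, $\operatorname{err}_\delta(S)\le\tau(\Lambda+e^t)$.*

*(iii) If $n\Lambda\tau<1$, then $f$ classifies all of $S$ correctly, and it is $(\delta,\epsilon)$-robust over $S$ whenever*
$$
\delta\le\frac1{DL}\log\Big(1+\frac{e^\epsilon-1}{2n\tau}\Big).
$$

Take $\tau=\kappa/(Dr)^2$. For small $\delta$,
$$
\Phi(t)=\Lambda\tau t+\frac{\delta^2L^2}{2r^2}\,\kappa+O(\tau t^3).
$$
The quadratic term of (1) survives, and all other terms now vanish with $\kappa$ as well. Solving $\Phi(t)=\epsilon$ shows that $f$ is $(\delta,\epsilon)$-robust on average with
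$$
\delta=\frac1{DL}\left(\log\frac{(e^\epsilon-1)D^2r^2}{\kappa}+o(1)\right) \tag{5}
$$
as $\kappa\to0$ with the other parameters fixed. The radii obtained from (1) and (2) stay bounded in this limit. For $k=10$, $\tau=10^{-4}$ and $\epsilon=0.1$, part (i) certifies $t=6.8$. The bound (2), averaged or not, cannot certify $t=0.9$.

Part (iii) applies only when $\lambda>0$, because a model that classifies all samples correctly lowers its unregularized loss by scaling up $W$. Parts (i) and (ii) have no such restriction.

**Optimality.** Fix $k,D,L,r$ and $\tau$. An *instance* is a finite dataset in $\mathbb R^{k+1}\times[k]$, together with a model with $\phi(x)=Lx$ that has these parameters and is $\tau$-flat at a minimum. We call $\delta$ *admissible* if $L\delta\le r/2$. When $Dr\ge\log(k/\tau)$, we call every $\delta$ admissible.

**Theorem 7.**

*(i) Fix $k$ and $\gamma\in(0,1)$. If $\min\{Dr,\log(1/\tau)\}$ is large enough, there is an instance with $\lambda=0$ such that*
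$$
\mathbb E_SI_\delta\ge(1-\gamma)\,\Phi(t)\quad\text{for all admissible }\delta .
$$
*It misclassifies at least a fraction $(1-\gamma)\Lambda\tau$ of its samples.*

*(ii) There is an absolute constant $c_0>0$ such that, for all $k\ge2$, $\tau\le\frac14$, $Dr\ge2\log k$ and admissible $\delta$, some instance with $\lambda=0$ has $\mathbb E_SI_\delta\ge c_0\min\{t,\Phi(t)\}$.*

*(iii) Let $k=2$ and $n\ge2$. If $n\Lambda\tau<1$ and $Dr\ge\log\frac2{n\tau}$, there is an instance of size $n$ whose robustness radius over $S$ exceeds that of Theorem 6(iii) by at most $\log(4)/(DL)$. If $n\Lambda\tau\ge3$ and $\min\{Dr,\log(1/\tau)\}$ is large enough, there is an instance of size $n$ that is not $(\delta,\epsilon)$-robust over $S$ for any $\delta>2\epsilon/(DL)$.*

The factor $\Lambda$ is therefore necessary. Although the upper bound uses only the scalar condition (3), full global optimality gives nothing more to leading order. Part (iii) exhibits a threshold. Once $n\Lambda\tau\ge3$, flatness can improve on the radius $\epsilon/(DL)$, which every model has, by at most a factor of two at the worst sample.

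**Removing the Lipschitz assumption.** When all layers are trained with weight decay, the same rescaling argument applies to each of them. Consider a network $z(x)=W_N\operatorname{ReLU}(\cdots\operatorname{ReLU}(W_1x))$ with last layer $W=W_N$.

**Proposition 8.** *Fix the architecture, $\lambda>0$, $\tau\in(0,\frac14]$ and $\delta>0$. Put $b=\log(k^3/\tau)$, define $\Lambda$ from this $b$, and let*
$$
K=\sqrt2\,(b\tau/\lambda)^{N/2}.
$$
*At every $\tau$-flat local minimum of $\ell_S+\frac\lambda2\sum_l\|W_l\|_F^2$, Theorem 6 holds with $K$ in place of $DL$. If $S$ is drawn i.i.d. from a distribution $\mathcal D$ with $\|x\|\le1$, then with probability at least $1-\gamma$ every such local minimum satisfies*
$$
\operatorname{err}_\delta(\mathcal D)\le\tau\big(\Lambda+e^{K\delta+1}\big)+\frac{2k^{3/2}K\big(\sqrt{2N\log2}+1\big)}{\sqrt n}+3\sqrt{\frac{\log(2/\gamma)}{2n}} .
$$

The trained weights enter this bound only through $\tau$.

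## 6 From Bounds to Examples

### 6.1 Sharpness Needs a Scale

Our certificate involves $D$, whereas (1) does not. This is unavoidable. Let $k=2$, $\phi(x)=x\in\mathbb R^2$, $L=r=1$ and $w_1=-w_2=(D/2,0)$. For an integer $T\ge2$, take the two inputs
$$
x_\pm=\Big(\tfrac{\log T}{D},\ \pm\sqrt{\big(1-\tfrac{\log^2T}{D^2}\big)_+}\Big),
$$
each $T$ times with label 1 and once with label 2. The prediction $(T,1)/(T+1)$ equals the label frequencies, so $W$ is a global minimum. Direct computation gives
$$
\kappa=\kappa_{Tr}=\frac{T\max\{D,\log T\}^2}{(T+1)^2},\qquad I_\delta(x_\pm,1)=\log\Big(1+\frac{e^{D\delta}-1}{T+1}\Big).
$$
At least half of the samples have label 1, so robustness on average requires $D\delta\le\log T+O_\epsilon(1)$.

With $D=T^{1/3}$ and $T\to\infty$, the inputs lie on the unit circle, and both $\kappa$ and the radius tend to zero. Thus no positive radius follows from $k,d,L,r,\epsilon$ and an upper bound on $\kappa$ alone.

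With $D$ fixed, we have $\log T\sim\log(1/\kappa)$. Thus the leading term of (5) is also optimal beyond the admissible range.

### 6.2 Flatness Without Optimality Says Nothing About Errors

Walter et al. flatten a network by scaling up $W$ and observe that its adversarial examples persist. This agrees with Theorem 6. If all top logits are unique, scaling sends $\operatorname{Tr}H$ to zero and leaves the errors unchanged. If any sample is misclassified, it also sends $\eta$ to $+\infty$, by (7) below, so the scaled model is far from a minimum.

### 6.3 The Choice of Flatness Measure Matters

The full measure of Petzka et al. (2021) equals
$$
\kappa_{\rm full}=\mathbb E_S\Big[\|\phi\|^2\sum_{i<j}p_ip_j\|w_i-w_j\|^2\Big]\le\kappa ,
$$
with equality for two classes. Already for three classes, it cannot replace $\kappa$ in Lemma 4 or Theorem 6.

**Proposition 9.** *For $k=3$ and every large integer $T$, there is an unregularized global minimum with unit-norm features and $\kappa_{\rm full}/D^2=O(\log^2T/T)$ that misclassifies a fraction $\Omega(1/\log T)$ of its samples.*

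## 7 Discussion & Conclusion

At a minimum, flatness does guarantee adversarial robustness. The worst-case average loss increase is described by $\Phi$, and the radius grows logarithmically in $1/\kappa$. The confidently wrong samples, which curvature cannot detect, make up at most a fraction $\Lambda\tau$ of the data.

These results describe what can be inferred from flatness. When the margin of each sample is available, a direct margin certificate uses more information and can be better. The input-space radius is only as good as the Lipschitz bound, and the bound in Proposition 8 depends exponentially on depth. We have run no experiments, and we do not know how close trained networks come to the worst case of Theorem 7.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

G. Bennett. Probability inequalities for the sum of independent random variables. *JASA*, 57, 1962.

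H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

C. Guo, G. Pleiss, Y. Sun, K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

M. Hein, M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. *NeurIPS*, 2017.

C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.

M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

V. Opazo. When a flatness proxy is not a function: Robustness certificates and training interventions. arXiv:2609.38540, 2026.

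H. Petzka, M. Kamp, L. Adilova, C. Sminchisescu, M. Boley. Relative flatness and generalization. *NeurIPS*, 2021.

D. Stutz, M. Hein, B. Schiele. Relating adversarially robust generalization to flat minima. *ICCV*, 2021.

C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

Y. Tsuzuku, I. Sato, M. Sugiyama. Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks. *NeurIPS*, 2018.

N. P. Walter, L. Adilova, J. Vreeken, M. Kamp. When flatness does (not) guarantee adversarial robustness. arXiv:2510.14231, 2025.

D. Wu, S.-T. Xia, Y. Wang. Adversarial weight perturbation helps robust generalization. *NeurIPS*, 2020.

# Appendix

## A Proofs of the Guarantees

### A.1 Proof of Lemma 4

For a sample, let $*$ be a class with the largest logit, and put
$$
u=1-p_*,\qquad a=z_*-z_y\ge0,\qquad h=\sum_jp_j(z_*-z_j)\ge0,\qquad\chi=\min\{1,2q\}.
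$$
We will use
$$
q(1-q)\le v\le u\le2v. \tag{6}
$$
The first inequality keeps only the pairs containing $y$ in the definition of $v$. The second follows from $v\le u(1-u)+u^2/2$, and the third from $\|p\|^2\le p_*$. Flatness gives $\mathbb E_Sv\le\tau$. Since $\nabla\ell_S=\mathbb E_S[(p-e_y)\phi^\top]$, we also have
$$
\eta=\mathbb E_S\big[(p-e_y)^\top z\big]=\mathbb E_S[a-h]. \tag{7}
$$

*Step 1: $\mathbb E_Sh\le b\tau$.* Write $h=uh+p_*h$. The quantity $h$ is the entropy of $p$ plus $\log p_*$, so $h\le\log k$. By (6), $uh\le2v\log k$.

We bound $p_*h=\sum_{j\ne*}p_*p_j(z_*-z_j)$ in two ways. First, $z_*-z_j\le D\|\phi\|\le D\|\phi\|^2/r$, so
$$
\mathbb E_S[p_*h]\le\frac Dr\,\mathbb E_S\big[v\|\phi\|^2\big]\le Dr\tau .
$$
Second, $z_*-z_j=\log(p_*/p_j)\le\log\frac1{p_*p_j}$. The $k-1$ numbers $p_*p_j$ have a sum $v'\le v\le\frac12$. The function $x\log(k/x)$ is concave and increasing on $(0,\frac12]$. Jensen's inequality, applied over the classes and then over $S$, gives
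$$
p_*h\le v'\log\frac{k-1}{v'}\le v\log\frac kv,\qquad\mathbb E_S[p_*h]\le\tau\log\frac k\tau .
$$
Together these bounds prove the claim.

*Step 2: $\chi\le4ve^a$.* If $a=0$, then $\chi\le2q=2u\le4v$. If $a>0$ and $p_*\le\frac12$, then $4v\ge2u\ge1$. If $a>0$ and $p_*>\frac12$, then $4ve^a\ge4p_*p_ye^a=4p_*^2>1$.

*Step 3.* Let $\bar\chi=\mathbb E_S\chi$. We apply the log-sum inequality, Step 2 with $\chi\le1$, and then (7) with Step 1:
$$
\bar\chi\log\frac{\bar\chi}{4\tau}\le\mathbb E_S\Big[\chi\log\frac\chi{4v}\Big]\le\mathbb E_Sa\le b\tau+\eta .
$$
By (3), $\eta\le0$. As $x\log(x/4)$ increases on $[4,\infty)$, we conclude that $\bar\chi/\tau\le\Lambda$. A misclassified sample has $q\ge\frac12$ and hence $\chi=1$. The same display proves the remark on approximate minima. ∎

### A.2 Proof of Lemma 5

Since $g=\sum_{j\ne y}p_j(w_j-w_y)$, we have $\|g\|\le qD$. For $\|\xi-x\|\le\delta$, let $X_j=\langle w_j-w_y,\phi(\xi)-\phi(x)\rangle$. Then $X_y=0$, $|X_i-X_j|\le t$, and
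$$
\ell(f(\xi),y)-\ell(f(x),y)=\log\sum_jp_je^{X_j}. \tag{8}
$$
Bounding $X_j$ by $t$ for $j\ne y$ gives the first bound.

Under $p$, the variable $X$ has mean $\bar X=\langle g,\phi(\xi)-\phi(x)\rangle\le\|g\|L\delta$ and variance $\sum_{i<j}p_ip_j(X_i-X_j)^2\le vt^2$. Also $X_j-\bar X\le t$. The function $(e^x-1-x)/x^2$ is increasing, so $e^x\le1+x+x^2(e^t-1-t)/t^2$ for $x\le t$. Therefore
$$
\sum_jp_je^{X_j-\bar X}\le1+v(e^t-1-t),
$$
and (8) gives the second bound. ∎

### A.3 Proof of Theorem 6

(i) We average the second bound of Lemma 5. Its first term is at most $qt\le\chi t$, which has mean at most $\Lambda\tau t$ by Lemma 4. Its second term is concave and increasing in $v$, and $\mathbb E_Sv\le\tau$.

(ii) Put $q_0=(e^\epsilon-1)/(e^t-1)$. By Lemma 5, a sample with $I_\delta>\epsilon$ has $q>q_0$. Such a sample satisfies $\chi+v/q_0\ge1$. This is clear if $q\ge\frac12$, and otherwise (6) gives $\chi+v/q_0\ge2q+(1-q)$. Averaging over $S$ proves the first claim.

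Next suppose that $z_y-z_j\le t$ for some $j\ne y$, so that $q\ge p_j\ge(1-q)e^{-t}$. Then $\chi+ve^t\ge1$. Again this is clear if $q\ge\frac12$, and otherwise $\chi+ve^t\ge2q+(1-q)^2\ge1$. Hence, for every $t\ge0$,
$$
\mathbb E_S\,\mathbf 1\Big[z_y-\max_{j\ne y}z_j\le t\Big]\le\tau(\Lambda+e^t). \tag{9}
$$
Every sample counted by $\operatorname{err}_\delta(S)$ is counted on the left with $t=DL\delta$.

(iii) By Lemma 4, the values of $\chi$ sum to less than one. Every sample therefore has $q<\frac12$, and (6) gives $q\le2v\le2n\tau$. The claim follows from the first bound of Lemma 5. ∎

### A.4 Proof of Proposition 8

The value $\log(k^3/\tau)$ is at least the value of $b$ in (4), so the preceding bounds remain valid for it.

We use the standard balancing of layers under weight decay (cf. Neyshabur et al., 2015). Multiplying $W_l$ by $\theta>0$ multiplies all logits by $\theta$. At a local minimum, the derivative of the objective at $\theta=1$ vanishes, so $\eta+\lambda\|W_l\|_F^2=0$. By (7) and Step 1 of A.1,
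$$
\lambda\|W_l\|_F^2=\mathbb E_S[h-a]\le b\tau\qquad\text{for all }l .
$$
We may take $L=\prod_{l<N}\|W_l\|_F$, and $D\le\sqrt2\|W_N\|_F$. Hence $DL\le K$. The objective is convex in $W_N$, so the model is at a minimum in the sense of Definition 3. This proves the first claim.

For the second claim we use three published facts about the empirical Rademacher complexity $\hat{\mathfrak R}$.

- For a class of $[0,1]$-valued functions, with probability at least $1-\gamma$ every member $G$ satisfies $\mathbb E_{\mathcal D}G\le\mathbb E_SG+2\hat{\mathfrak R}+3\sqrt{\log(2/\gamma)/(2n)}$ (Mohri et al., 2018, Theorem 3.3).
- Composition with a 1-Lipschitz real function does not increase $\hat{\mathfrak R}$ (ibid., Lemma 5.7).
- Consider real-valued ReLU networks of depth $N$ whose layerwise Frobenius bounds have product $K$. On $n'$ points of the unit ball, they have $\hat{\mathfrak R}\le K'/\sqrt{n'}$, where $K'=K(\sqrt{2N\log2}+1)$ (Golowich et al., 2018, Theorem 1).

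Take the class of all networks with $\|W_l\|_F^2\le b\tau/\lambda$ for every $l$. It does not depend on $S$. Each difference $z_i-z_j$ is a network as in the third fact, and is $K$-Lipschitz. Put
$$
G(x,y)=\min\Big\{1,\sum_{j\ne y}\big(K\delta+1-z_y+z_j\big)_+\Big\}.
$$
Then $\operatorname{err}_\delta(\mathcal D)\le\mathbb E_{\mathcal D}G$. At a $\tau$-flat local minimum, (9) gives $\mathbb E_SG\le\tau(\Lambda+e^{K\delta+1})$.

To bound $\hat{\mathfrak R}$, remove the minimum by contraction, split the sum according to the pair $(y,j)$, and remove the positive parts by contraction. If $n_i$ samples have label $i$, this yields
$$
\hat{\mathfrak R}\le\frac{k-1}n\sum_iK'\sqrt{n_i}\le\frac{k^{3/2}K'}{\sqrt n}.
$$
The first fact completes the proof. ∎

## B Proofs of the Lower Bounds

### B.1 Building Exact Minima

We use symmetry to reduce stationarity to one scalar equation. Write features as $(\phi',\phi'')\in\mathbb R^k\times\mathbb R$. We consider two last layers of diameter $D$, each with a scale $c$ and a group $\Gamma$ of class permutations.

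- *One-versus-rest:* $W\phi=c\,\phi'_1e_1$ with $c=D$. The group $\Gamma$ consists of the permutations fixing class 1, and the allowed logit vectors are the multiples of $e_1$.
- *Simplex:* $W\phi=c\,\phi'$ with $c=D/\sqrt2$. The group $\Gamma$ consists of all permutations, and all logit vectors are allowed.

The *orbit* of an allowed pair $(z,y)$ consists of the $2|\Gamma|$ samples with features
$$
\Big(\pi z/c,\ \pm\sqrt{(r^2-\|z\|^2/c^2)_+}\Big)
$$
and label $\pi(y)$, for $\pi\in\Gamma$. They have logits $\pi z$ and feature norm $\max\{r,\|z\|/c\}$. By symmetry they share one value $I_\delta(z,y)$ of the loss increase. Define the *cost* and the *pull* of the orbit by
$$
C(z)=v\max\Big\{1,\frac{\|z\|^2}{c^2r^2}\Big\},\qquad s(z,y)=h-a=z_y-\sum_jp_jz_j .
$$
A dataset made of orbits is $\tau$-flat exactly when its average cost is at most $\tau$.

Let $U(M)=(k-1)/(e^M+k-1)$, the value of $u$ at $z=Me_1$ for $M>0$. The pair $(Me_1,1)$ has pull $MU(M)>0$. Both its pull and its cost tend to zero as $M\to\infty$.

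**Lemma 10.** *For either last layer, let two orbits have pulls $s^+>0>s^-$ and costs $C^+,C^-$. Suppose that $\nu,\mu>0$ satisfy*
$$
\nu+\mu<1,\qquad\nu s^++\mu s^-=0,\qquad\nu C^++\mu C^-<\tau .
$$
*Then there is an instance with $\lambda=0$ in which the two orbits make up fractions at least $\nu$ and $\mu$.*

*Proof.* Choose rationals $\nu'\ge\nu$ and $\mu'\ge\mu$, arbitrarily close to $\nu$ and $\mu$, with $\nu's^++\mu's^-<0$. Give the remaining weight to the orbit of $(Me_1,1)$. By the intermediate value theorem, we can choose $M$ so that the average pull is zero, with $M\to\infty$ as $(\nu',\mu')\to(\nu,\mu)$. The average cost is then eventually below $\tau$. The weights are rational, so repeating samples gives a finite dataset.

It remains to show that $\nabla\ell_S=0$. Its last column vanishes by the sign symmetry. Its other columns form $A/c$, where $A=\mathbb E_S[(p-e_y)z^\top]$. The columns of $A$ sum to zero, and $\operatorname{Tr}A=-\mathbb E_Ss=0$. Moreover, $A$ is invariant under simultaneous permutation of rows and columns by $\Gamma$.

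For the one-versus-rest layer, only the first column of $A$ can be nonzero. Its first entry is the trace, and its other entries are equal, so all of them vanish. For the simplex layer, the diagonal entries are equal and hence zero. The off-diagonal entries are equal too, and the column sums force them to vanish. By convexity, $W$ is a global minimizer. ∎

### B.2 Proof of Theorem 7

Put $B=Dr$ and $\psi(t)=\log(1+\tau(e^t-1))$. Then $\Phi(t)\le\Lambda\tau t+\psi(t)$, and $\psi(t)\ge\tau t$ by Jensen's inequality.

For the one-versus-rest layer and $0<M\le B$, (6) gives $C(Me_1)\le U(M)$. Moving the first input coordinate by $\mp\delta$ in (8) gives the loss increases below, with Jensen's inequality used in the second line:
$$
\begin{aligned}
s(Me_1,1)&=MU(M), & I_\delta(Me_1,1)&=\log\big(1+U(M)(e^t-1)\big),\\
s(Me_1,2)&=-M(1-U(M)),\quad & I_\delta(Me_1,2)&\ge(1-U(M))\,t .
\end{aligned}\tag{10}
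$$
Let
$$
m=\min\Big\{B,\ \log\frac{(k-1)(1-\tau)}\tau\Big\},\qquad U_0=U(m)=\max\{U(B),\tau\}.
$$
We claim that, for all admissible $\delta$,
$$
\frac\tau{U_0}\,I_\delta(me_1,1)\ge\frac{\psi(t)}{1+ke^{-B/2}} . \tag{11}
$$
If $U_0=\tau$, the left side equals $\psi(t)$. Otherwise $m=B<\log(k/\tau)$, so $t\le B/2$ and $U_0(e^t-1)\le ke^{-B/2}$. Then (11) follows from $\log(1+x)\ge x/(1+x)$ and $\psi(t)\le\tau(e^t-1)$.

**Part (i).** All limits are taken as $\min\{B,\log(1/\tau)\}\to\infty$ with $k$ fixed. Put $\alpha=\log m$. Then $m\to\infty$ and $b=m+O(1)$, so $\Lambda\sim m/\alpha$.

Use the one-versus-rest layer, and give the orbits of $(me_1,1)$ and $(\alpha e_1,2)$ the weights
$$
\nu=\frac{\theta\tau}{U_0},\qquad\mu=\frac{\theta\tau m}{\alpha(1-U(\alpha))},\qquad\text{where }\theta=1-\frac\gamma2 .
$$
The pulls cancel by (10). We have $\nu\le\theta$, and $\mu\to0$ because $m\le\log(k/\tau)$. Since $U(\alpha)/(1-U(\alpha))=(k-1)/m$, the weighted cost is at most $\theta\tau(1+(k-1)/\alpha)$, which is eventually below $\tau$. So Lemma 10 applies. By (10) and (11), the resulting instance satisfies
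$$
\mathbb E_SI_\delta\ge\frac{\theta\,\psi(t)}{1+ke^{-B/2}}+\theta\,\frac m\alpha\,\tau t\ge(\theta-o(1))\,\Phi(t),
$$
uniformly over admissible $\delta$. The second orbit is misclassified, and $\mu\sim\theta\Lambda\tau$.

**Part (ii).** We have $\min\{t,\Phi(t)\}\le\psi(t)+\min\{1,\Lambda\tau\}\,t$. It suffices to match each of the two terms by some instance, up to an absolute constant.

For the first term, use the one-versus-rest layer. Give the orbits of $(me_1,1)$ and $(me_1,2)$ the weights $\nu=\tau(1-U_0)/(2U_0)$ and $\mu=\tau/2$. The pulls cancel, $\nu+\mu=\tau/(2U_0)\le\frac12$, and the weighted cost is at most $\tau/2$. From $B\ge2\log k$ we get $ke^{-B/2}\le1$ and $U(B)\le\frac{k-1}{k^2+k-1}\le\frac14$, so $U_0\le\frac14$. Lemma 10 and (11) give an instance with $\mathbb E_SI_\delta\ge\frac3{16}\psi(t)$.

For the second term, let $\beta=\min\{B,\log(k/\tau)\}$. Then $\beta\ge\log k$ and $b\le3\beta$. If $\beta\le e^5$, then $\Lambda$ is bounded by an absolute constant, and the previous instance suffices because $\psi(t)\ge\tau t$.

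Otherwise put $\alpha=\log\beta>5$. We have $\Lambda\le6\beta/\alpha$, since
$$
\frac{6\beta}\alpha\log\frac{6\beta}{4\alpha}\ge\frac{6\beta}\alpha(\alpha-\log\alpha)\ge3\beta\ge b .
$$
Use the simplex layer, for which $c^2r^2=B^2/2$, and the orbits of
$$
(z^+,y^+)=(\beta e_1,\,1),\qquad(z^-,y^-)=\big((\alpha+\log k)e_1+(\log k)e_2,\ 2\big).
$$
The first has $s^+=\beta U(\beta)$ and $C^+\le2U(\beta)$, where $U(\beta)\ge U(\log(k/\tau))\ge\tau/3$.

The second has $a=\alpha$ and $u\le(2k-2)/(k\beta)\le2/\beta$. Hence
$$
0\le h\le u(\alpha+\log k)\le2+\frac{2\alpha}\beta\le\frac\alpha2,
$$
so $-\alpha\le s^-\le-\alpha/2$. Both $\alpha$ and $\log k$ are at most $B/2$. Thus $\|z^-\|^2\le5B^2/4$ and $C^-\le5/\beta$.

Put $\zeta=\frac18\min\{\tau,\alpha/\beta\}$, $\nu=\zeta/U(\beta)$ and $\mu=\beta\zeta/|s^-|$. The pulls cancel, $\nu\le\frac38$ and $\mu\le\frac14$. The weighted cost is at most $2\zeta+10\zeta/\alpha\le\tau/2$. So Lemma 10 applies, with
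$$
\mu\ge\frac{\beta\zeta}\alpha\ge\frac1{48}\min\{1,\Lambda\tau\}.
$$
At $(z^-,2)$, move the input by $\delta(e_1-e_2)/\sqrt2$. In (8) this gives $X_1=t$ and $X_j\ge0$ for all $j$, so $I_\delta\ge p_1t\ge t/2$ by Jensen's inequality. Therefore $\mathbb E_SI_\delta\ge\frac1{96}\min\{1,\Lambda\tau\}\,t$.

**Part (iii).** Center the one-versus-rest layer, so that $W\phi=\frac D2\phi'_1(e_1-e_2)$. This leaves the predictions, pulls and costs unchanged. Each orbit has two samples. We fill datasets up to size $n$ with single samples from the orbit of $(Me_1,1)$. For large $M$, these have $\phi''=0$, positive pull and arbitrarily small cost. On any such dataset $\nabla\ell_S$ is a multiple of $W$, so (7) gives
$$
\nabla\ell_S=-\frac{\mathbb E_Ss}{\|W\|_F^2}\,W .
$$
Thus $W$ is at a minimum for some $\lambda\ge0$ whenever the total pull is nonnegative.

Suppose first that $n\Lambda\tau<1$. Take one orbit of $(m'e_1,1)$ with $U(m')=n\tau/2<\frac18$. The assumption on $Dr$ gives $0<m'\le B$. The two samples have total cost $n\tau(1-n\tau/2)<n\tau$, so filling up gives an instance. By (10), its radius over $S$ is at most
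$$
\frac1{DL}\log\Big(1+\frac{2(e^\epsilon-1)}{n\tau}\Big)\le\frac1{DL}\left(\log\Big(1+\frac{e^\epsilon-1}{2n\tau}\Big)+\log4\right).
$$

Suppose now that $n\Lambda\tau\ge3$. Put $\alpha=\log m$. Take one orbit of $(\alpha e_1,2)$ and $J=\lceil\alpha/(mU_0)\rceil$ orbits of $(me_1,1)$. The total pull is at least $2JmU_0-2\alpha\ge0$. Since $U(\alpha)\le1/m$, $U_0\le e^{-m}$ and $\Lambda\sim m/\alpha$, we eventually have
$$
2U(\alpha)+(2J+2)U_0\le\frac{2+o(1)}\Lambda<n\tau .
$$
Hence the total cost is below $n\tau$. As $U_0\ge\tau$, the same inequality gives $2J+2<n$, so filling up gives an instance. By (10), its two misclassified samples have $I_\delta\ge t/2$, which exceeds $\epsilon$ when $\delta>2\epsilon/(DL)$. ∎

### B.3 Proof of Proposition 9

Let $M=\log T$ and $\phi(x)=x\in\mathbb R^3$. Take $w_1=-w_2=(2M,0,0)$ and $w_3=(0,\sqrt T,0)$, so that $D^2=T+4M^2$ for large $T$. We use two types of samples.

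- Type 1 has logits $(\zeta_0,-\zeta_0,-\zeta_0-M)$ with $\zeta_0=\frac12\log2$, so $p=(2T,T,1)/(3T+1)$. It carries the labels 1 and 3 in the ratio $3T:1$.
- Type 2 has logits $(\zeta,-\zeta,0)$ with $\zeta\in[M,M+1]$. It carries label 3 and has weight $\mu$.

For large $T$, the two input coordinates determined by these logits have squares summing to at most one. We choose the third coordinate so that $\|x\|=1$, using both signs equally often. We also add the mirror image of each sample, obtained by negating $x_1$ and exchanging the labels 1 and 2.

The third column of $\nabla\ell_S$ vanishes by the sign symmetry. On type 1, the average of $p-e_y$ over the labels is $(-T,T,0)/(3T+1)$, and mirroring negates it. Type 2 has $x_2=0$. So the second column vanishes as well. The first column equals
$$
\frac1{4M}\left(\mu\,\frac{2\zeta\sinh\zeta}{1+2\cosh\zeta}-(1-\mu)\,\frac{T\log2}{3T+1}\right)(1,-1,0)^\top .
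$$
It vanishes for a unique $\mu\in(0,1)$, which is continuous and strictly decreasing in $\zeta$. Choose $\zeta$ so that $\mu$ is rational. We obtain a finite dataset on which $W$ is a global minimizer.

All samples of type 2 are misclassified, and $\mu\sim\log2/(3\log T)$. Both types have $p_3\le1/T$, so $\kappa_{\rm full}\le4M^2+D^2/T$. Dividing by $D^2$ gives the claim. ∎
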